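\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\A}{\mathbb{A}}
\newcommand{\avg}{y_{\rm avg}}
\newcommand{\dist}{\operatorname{dist}}
\newenvironment{pf}[1]{\par\medskip\noindent{\bf Proof of #1:}}{\hfill$\square$\par\medskip}

\begin{document}

\title{Deterministic Request-Based Gossiping in Quadratic Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Distributed averaging asks the agents of a network to compute the mean of their initial values while talking only to their neighbors. In gossiping, values change only when disjoint pairs of neighbors take averages. For a fixed connected graph with $n$ vertices, $m$ edges and maximum degree $\Delta$, Liu, Mou, Morse, Anderson and Yu gave a deterministic request-based protocol which is repetitively complete with period at most $m$ and converges with time constant $O(n^2m)$. We show by example that its time constant can be of order $n^3$. We then present two deterministic protocols for synchronous agents which start together, have no identifiers, and initially know only their own neighbors. Both use at most $2n$ transmissions per iteration. The first is, after a finite time, repetitively complete with period at most $8\Delta$. The second reduces the error by any factor $\epsilon\le 1/2$ in $O(n^2\log(1/\epsilon))$ iterations on every connected graph. This improves the earlier bound by a factor of order $m$, and no gossiping protocol does better by more than a constant factor in the worst case over graphs.
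\end{abstract}

\section{Introduction}

Many tasks in sensor networks and multi-agent systems require a group of agents to agree on a number by local interaction. The task considered here is \emph{distributed averaging}. There are $n>1$ agents, whose neighbor relations form a fixed, simple, undirected, connected graph $\A$ with $m$ edges, maximum degree $\Delta$ and diameter $\delta$. Agent $i$ starts with a real number $y_i$, and every agent must approach
$$\avg=\frac1n\sum_{i=1}^n y_i .$$

Broadcast algorithms \cite{xiao} let each agent hear from all of its neighbors at every iteration. With lazy Metropolis weights their time constant is $O(n^2)$, and momentum gives $O(n)$ if $n$ is known up to a constant factor \cite{linear}. Gossiping restricts each agent to averaging with at most one neighbor at a time. Randomized gossiping \cite{boyd} chooses the pairs by chance. A deterministic protocol must form them in some other way, without allowing agents to wait for each other forever. This has been done by a global ordering \cite{mehyar} and by a schedule fixed in advance \cite{pieee,periodic}. Olshevsky \cite[Appendix B]{thesis} instead orders neighbors by their current values. His protocol broadcasts these values and has time constant $O(n^3)$.

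The work closest to ours is that of Liu, Mou, Morse, Anderson and Yu \cite{source}, who combine this local ordering with neighbor queues. Their fastest protocol, Protocol III, needs no global coordination and at most $5n/2$ transmissions per iteration. They show that it is repetitively complete with period at most $m$, and deduce the convergence rate
\begin{equation}\label{old}
\left(1-\frac4{n^2}\right)^{1/m}.
\end{equation}
The corresponding time constant is of order $n^2m$, or $n^4$ on dense graphs.

Quadratic bounds are known for load balancing with fewer restrictions. The randomized algorithm of \cite{dfgn} uses one partner per agent and is quadratic up to logarithmic factors. The deterministic algorithms of \cite{noot,gmps} have time constant $O(n^2)$, and that of \cite{ddk} has time constant $O(n\delta)$, but they let an agent exchange load with two neighbors at once. All four broadcast the agents' values at every iteration. We know of no earlier quadratic bound on general graphs for deterministic gossiping without identifiers or global coordination.

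The purpose of this paper is to obtain such a bound. Continuing the numbering in \cite{source}, we present Protocols IV and V, each using at most $2n$ transmissions per iteration. In Protocol IV an accepted request becomes a recurring appointment. After a finite time its period is at most $8\Delta$ (Theorem \ref{period}). Protocol V also declines gossips which are too small. It reduces the error by a factor $\epsilon$ within $O(m+n^2\log(1/\epsilon))$ iterations (Theorem \ref{main}). The quadratic order is optimal on paths (Proposition \ref{lower}), and Protocol III does not attain it in general (Proposition \ref{slow}). The new protocols use more memory than those of \cite{source} and attach some bookkeeping to their messages. Section \ref{short} reduces every message to at most two real numbers and $O(\log(2\Delta))$ bits.

Several ingredients are borrowed. Local ordering and queues come from \cite{thesis,source}. Power-of-two periods proportional to degrees are used for scheduling in \cite{amir}. The doubling test in Protocol V is modeled on streaming algorithms for weighted matching \cite{stream}, and its rule for time scales resembles the balance condition for quadtrees \cite{mesh}. Lemma \ref{geodesic} extends the fact that degrees along a shortest path sum to at most $3n$ \cite{feige}.

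\section{Gossiping}

Agent $i$ has $d_i$ neighbors and holds a \emph{gossip variable} $x_i(t)$, with $x_i(0)=y_i$. Labels serve only for exposition: an agent can tell its neighbors apart but has no identifier and no other initial knowledge of $\A$. The agents start together at time $0$, and iteration $t$ takes place between times $t$ and $t+1$. As in \cite{source}, an iteration has at most three stages of transmissions, and real numbers are transmitted exactly and without delay.

Neighbors $i$ and $j$ \emph{gossip} at time $t$ if
$$x_i(t+1)=x_j(t+1)=\tfrac12\big(x_i(t)+x_j(t)\big).$$
The \emph{gap} of this gossip is $|x_i(t)-x_j(t)|$. The pairs which gossip at one time must be disjoint, and they form a \emph{multi-gossip}. All other agents keep their values.

The \emph{error} is $\|x(t)-\avg\mathbf 1\|$, in the Euclidean norm. The convergence \emph{rate} is no worse than $\lambda$ if the error is $O(\lambda^t)$, and the corresponding \emph{time constant} is $1/\ln(1/\lambda)$. A multi-gossip is an orthogonal projection which fixes $\mathbf 1$. Hence it preserves the average, and
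\begin{equation}\label{energy}
\|x(t)-\avg\mathbf 1\|^2-\|x(t+1)-\avg\mathbf 1\|^2=\|x(t+1)-x(t)\|^2 .
\end{equation}

\subsection{Generalized Gossiping}

The following notions from \cite{source} are needed only for Theorem \ref{period}. Take disjoint sets of vertices, each inducing a connected subgraph of $\A$. The matrix which averages over each set and leaves the other coordinates alone is a \emph{primitive gossip matrix}. It \emph{induces} the edges of $\A$ which lie within these sets. Averaging over a set whose values already agree changes nothing, and is called a \emph{virtual gossip}.

\subsection{Gossiping Sequences}

Primitive gossip matrices $P_0,P_1,\ldots$ are \emph{consistent} with $x(0),x(1),\ldots$ if $x(t+1)=P_tx(t)$ for all $t$. A finite sequence of such matrices is \emph{complete} if the edges it induces form a connected spanning subgraph of $\A$. A gossiping sequence is \emph{repetitively complete with period $T$} if it has a consistent matrix sequence in which any $T$ consecutive terms are complete.

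\section{Request-Based Gossiping}

A request-based protocol forms pairs by letting one agent make a request and another accept it. We first show why the protocol of \cite{source} must be changed to obtain a quadratic bound, and then make two changes in turn.

\subsection{A Slow Example}

In Protocol III of \cite{source}, each agent keeps a queue of all its neighbors and \emph{prefers} the one in front. Its \emph{receivers} are its preferred neighbor and the neighbors which prefer it. An agent whose value exceeds that of its preferred neighbor sends that neighbor a request. An agent whose value is below that of its preferred neighbor gossips with the requester nearest the front of its queue, if there is one. Finally, each agent moves to the back of its queue its gossip partner, if any, and all receivers whose values equaled its own before the update. The moved labels keep their relative order.

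\begin{proposition}\label{slow}
For every $k\ge5$ there are a connected graph with $n=3k+1$ and $m=4k$, initial queues, and initial values for which Protocol III converges at a rate no better than
$$(1-\pi^2/k^2)^{1/(2k+1)}=1-\Theta(n^{-3}).$$
\end{proposition}

\begin{pf}{Proposition \ref{slow}}
The graph consists of a path $v_0,v_1,\ldots,v_k$ and $k$ triangles $v_0u_ju_j'$. We construct a trajectory which repeats itself up to a scale factor.

For $\theta\in[\pi/(2k),\pi/k]$ put $\lambda=\cos^2\theta$. Then $5/8<\lambda<1$, so $\rho=(2\lambda+1)/(8\lambda-5)>1$. Let
$$a_i=-\cos^i\theta\,\cos((k+1-i)\theta),\qquad 0\le i\le k+1.$$
Then $a_{k+1}=a_k$, and for $1\le i\le k$ the addition formulas give
\begin{equation}\label{rec}
2a_i=a_{i-1}+a_{i+1}/\lambda,\qquad
a_{i-1}-a_i=\cos^{i-1}\theta\,\sin\theta\,\sin((k+1-i)\theta).
\end{equation}
At $\theta=\pi/(2k)$ we have $a_1/\lambda=0<\rho^{-k}a_0$. At $\theta=\pi/k$ we have $a_1/\lambda>1>\rho^{-k}a_0$. Fix an intermediate $\theta$ at which $a_1/\lambda=\rho^{-k}a_0$. Then $a_1>0$ and $a_0>a_1>\cdots>a_k$.

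Put $h_j=\rho^ja_1/\lambda$ for $0\le j\le k$, and $b_j=3h_{j-1}/(8\lambda-5)$ for $1\le j\le k$. Then $h_k=a_0$ and
\begin{equation}\label{tri}
\frac{h_{j-1}+3b_j}{4}=h_j,\qquad \frac{3h_{j-1}+5b_j}{8}=\lambda b_j,\qquad h_{j-1}<\lambda b_j<h_j<b_j .
\end{equation}
Start $v_i$ at $a_{i+1}/\lambda$, and start $u_j,u_j'$ at $b_j$. The queue of $v_0$ is $(u_1,u_1',\ldots,u_k,u_k',v_1)$. Every other agent initially prefers its neighbor closest to $v_0$.

Call the following gossips a \emph{sweep}:
\begin{itemize}
\item $(v_0,u_j)$, $(v_0,u_j')$ and $(u_j,u_j')$ at times $2j-2$, $2j-1$ and $2j$, for $1\le j\le k$;
\item $(v_{i-1},v_i)$ at time $2k+i-1$, for $1\le i<k$, and $(v_{k-1},v_k)$ at time $3k$.
\end{itemize}
By (\ref{tri}), triangle $j$ leaves $v_0$ at $h_j$ and $u_j,u_j'$ at $\lambda b_j$. By (\ref{rec}), the gossip $(v_{i-1},v_i)$ produces the value $a_i$. Thus a sweep multiplies every initial value by $\lambda$. We claim that the protocol starts a sweep every $2k+1$ iterations and performs no other gossips. In this schedule each agent finishes its part of one sweep before starting the next, so the claim can be checked by induction on time.

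Consider first $v_0$ and the triangles. When $v_0$ prefers a triangle agent, that agent has a larger value and prefers $v_0$, so its request is the one accepted. When $v_0$ prefers $v_1$, it is a requester and accepts nobody. After their gossips with $v_0$, agents $u_j$ and $u_j'$ prefer each other and have different values. They gossip and then prefer $v_0$ again. A partner of $v_0$ prefers another agent just after their gossip. Together with (\ref{tri}) and $a_1>a_2$, this shows that $v_0$ and the triangle agents never have a receiver of equal value. Their queues therefore rotate as the schedule requires.

Along the path, $x_{v_0}\ge\cdots\ge x_{v_k}$ at all times, so $v_i$ makes no request while it prefers $v_{i-1}$. For $1\le i\le k-2$, agent $v_i$ accepts the request of $v_{i-1}$, has its own request accepted by $v_{i+1}$ at the next iteration, and then prefers $v_{i-1}$ again. Agent $v_{k-1}$ does the same with one iteration of delay. Indeed, at time $3k-2$ its receiver $v_k$ has the same value, so its queue keeps its order. At time $3k-1$ it finds $v_{k-2}$ equal and moves it to the back. All other equal receivers are already at the back of their queues. This proves the claim.

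All values tend to zero, so $\avg=0$, while $x_{v_0}(p(2k+1))=\lambda^ph_0>0$ for all integers $p\ge0$. Since $\lambda\ge1-\pi^2/k^2$, the proposition follows.
\end{pf}

\subsection{A Protocol with Standing Requests}

In the example, one agent of large degree sets the pace for the whole path. To prevent this, we let an accepted request stand for all future time.

Let $D_i$ be the least power of two with $D_i\ge2d_i$, so that $D_i<4d_i$. For an edge $e=(i,j)$ put $D_e=\max\{D_i,D_j\}$. Agent $i$ keeps a \emph{calendar} of $D_i$ cells, initially blank, and $c_i(r)$ denotes cell $r\bmod D_i$. It also keeps a queue $\mathbf q_i$ of the neighbors which are not yet in its calendar, initially in any order.

Iterations $2r$ and $2r+1$ make up \emph{frame} $r$. Gossips occur only in the second of them, and we write $z(r)=x(2r)=x(2r+1)$.

\medskip\noindent{\bf Protocol IV:} In frame $r$, agent $i$ performs steps 1 and 2 in the first iteration and steps 3 to 5 in the second.
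\begin{enumerate}
\item {\bf Poll:} If $\mathbf q_i$ is nonempty, agent $i$ sends $z_i(r)$ to the neighbor $i^*$ at its front.
\item {\bf Reply:} Agent $i$ sends $z_i(r)$ to each neighbor which polled it. These neighbors and $i^*$, if it exists, are its \emph{contacts}.
\item {\bf Requests and appointments:}
\begin{enumerate}
\item If some contact has a value below $z_i(r)$, agent $i$ sends a request to the first such contact in its queue. The request contains $D_i$ bits showing which cells of $c_i$ are blank.
\item If $c_i(r)=j$, agent $i$ sends $z_i(r)$ to $j$. Agents $i$ and $j$ \emph{meet} if each sends the other such a message.
\end{enumerate}
\item {\bf Acceptance:} If agent $i$ has received a request and sent none, it selects the first requester $j$ in its queue. It sends $j$ the least $\sigma\ge0$ for which $c_i(\sigma)$ and $c_j(\sigma)$ are both blank. The edge $(i,j)$ is now \emph{booked}.
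\item {\bf Updates:}
\begin{enumerate}
\item Agents which meet gossip.
\item If $(i,j)$ has just been booked, its ends set $c_i(\sigma)=j$ and $c_j(\sigma)=i$ and delete each other from their queues.
\item If agent $i$ polled $i^*$ and $z_i(r)=z_{i^*}(r)$, it moves $i^*$ to the back of its queue.
\end{enumerate}
\end{enumerate}

The number $\sigma$ exists and is less than $D_e$, because each of the two calendars rules out fewer than half of $0,1,\ldots,D_e-1$. In each frame an agent takes part in at most one booking and at most one meeting. Thus the protocol is well defined and generates multi-gossips.

\medskip\noindent{\bf Transmissions required:} Steps 1, 2 and 3(b) use at most $n$ transmissions each. Steps 3(a) and 4 together use at most $n$, since no agent sends both a request and an acceptance. Each iteration therefore uses at most $2n$ transmissions.

\begin{theorem}\label{period}
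Let $\A$ be connected and let all agents follow Protocol IV. For any initial values and queues, there is a consistent sequence of primitive gossip matrices with the following properties.
\begin{enumerate}
\item[(a)] For each integer $k\ge1$, any $2m+12k\Delta+1$ consecutive terms can be cut into $k$ consecutive complete subsequences.
\item[(b)] After a finite time, which may depend on the initial data, any $8\Delta$ consecutive terms are complete.
\end{enumerate}
\end{theorem}

For Protocol III, the bound of \cite{source} allows $km$ iterations for $k$ complete subsequences. Theorem \ref{period} does not improve on this for $k=1$, but its term in $m$ is paid only once.

The proof rests on two definitions and two lemmas. Call a frame \emph{exceptional} if some agent polls a neighbor with a different value, and \emph{ordinary} otherwise. An edge is \emph{visited} in a frame if its ends meet, or if one end polls the other and their values are equal.

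\begin{lemma}\label{exceptional}
An edge is booked in a frame if and only if the frame is exceptional. There are at most $m$ exceptional frames.
\end{lemma}

\begin{pf}{Lemma \ref{exceptional}}
No request is sent in an ordinary frame, and at least one is sent in an exceptional frame. Among the agents which receive requests, take one with the smallest value. It has sent no request, since the recipient would have a still smaller value. Hence it accepts. Booked neighbors never poll each other again, so each edge is booked at most once.
\end{pf}

\begin{lemma}\label{visit}
An edge $e$ is visited in every interval of frames which contains at least $\frac32D_e$ ordinary frames. It is also visited in any $D_e$ consecutive frames which are all ordinary.
\end{lemma}

\begin{pf}{Lemma \ref{visit}}
Let $e=(i,j)$. While $e$ is neither booked nor visited, $j$ never moves backward in $\mathbf q_i$, and it advances in every ordinary frame. If $j$ is in front in an ordinary frame, then $e$ is visited. Thus by the end of the first $d_i\le D_e/2$ ordinary frames of an interval, either $e$ has been visited in the interval or it is booked. Once $e$ is booked with the number $\sigma$, it is visited in every later frame $r\equiv\sigma\pmod{D_e}$. This proves the first assertion.

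In the second case no booking occurs during the interval. So $e$ is either booked throughout or unbooked throughout, and the same observations apply.
\end{pf}

\begin{pf}{Theorem \ref{period}}
Consider the edges whose ends have equal values in frame $r$, and let $P_{2r}$ average over the components of the graph they form. Let $P_{2r+1}$ be the matrix of the multi-gossip in frame $r$. This sequence is consistent, and every edge visited in frame $r$ is induced by $P_{2r}$ or $P_{2r+1}$.

Since $D_e<4\Delta$, Lemma \ref{visit} shows that an interval containing $6\Delta$ ordinary frames is complete. Any $2m+12k\Delta+1$ consecutive iterations contain $m+6k\Delta$ whole frames, of which at least $6k\Delta$ are ordinary. This proves (a). After the last exceptional frame, any $8\Delta$ consecutive iterations contain $4\Delta-1\ge\max_eD_e$ consecutive ordinary frames. This proves (b).
\end{pf}

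\subsection{A Protocol with Thresholds}

Frequent meetings leave a second difficulty. An agent can travel a distance $\eta$ in $T$ small moves while contributing only $\eta^2/T$ to (\ref{energy}). Two neighbors could then be far apart most of the time and close whenever they meet. We prevent such cheap travel by requiring the gaps of an agent's gossips to double within each of its \emph{epochs}. We also keep the epoch lengths of neighbors within a factor of two, so that both ends of an edge are controlled between visits.

\medskip\noindent{\bf Protocol V:} Agent $i$ keeps an \emph{epoch length} $L_i$, initially $2D_i$, and a \emph{threshold} $g_i$. At the start of frame $r$ it sets $g_i=0$ if $L_i$ divides $r$. It then follows Protocol IV with three changes.
\begin{enumerate}
\item {\bf Transmissions:} The messages in steps 1, 2 and 3(b) also carry $L_i$. Those in step 3(b) also carry $g_i$.
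\item {\bf Gossips:} Agents $i$ and $j$ which meet gossip if and only if
$$|z_i(r)-z_j(r)|\ge2\max\{g_i,g_j\}.$$
If they gossip, both set their thresholds to $|z_i(r)-z_j(r)|$.
\item {\bf Epoch lengths:} At the end of the frame, agent $i$ replaces $L_i$ by $\max\{L_i,L_j/2\}$ for each $L_j$ it has received.
\end{enumerate}
Both agents in a meeting can evaluate the test, so the bound of $2n$ transmissions is unchanged. Lemmas \ref{exceptional} and \ref{visit} remain valid, since their proofs do not depend on what happens at a meeting.

\subsubsection{Convergence Rate}

Consider the symmetric stochastic matrices $W=(w_{ij})$ with $w_{ij}=0$ whenever $i\ne j$ are not neighbors. Let $\gamma\in(0,2]$ be the maximum of $1-\lambda_2(W)$ over these matrices, where $\lambda_2$ is the second largest eigenvalue. Our main result is as follows.

\begin{theorem}\label{main}
Let $\A$ be connected, let all agents follow Protocol V from time $0$, and put
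$$\tau=1408\,\min\{6n^2,\ n\Delta\delta,\ \Delta/\gamma\}.$$
For any initial values and queues, and all integers $t,s\ge0$,
$$\|x(t+s)-\avg\mathbf 1\|\le 2^{-(s-67m)/\tau}\,\|x(t)-\avg\mathbf 1\|.$$
In particular, the rate is no worse than $2^{-1/(8448n^2)}$, and for $0<\epsilon\le1/2$ the error is reduced by a factor $\epsilon$ within $O(n^2\log(1/\epsilon))$ iterations.
\end{theorem}

No broadcast iteration $x(t+1)=Wx(t)$ with $W$ as above has a worst-case rate better than $1-\gamma$. On graphs of bounded degree, Protocol V attains the rate $1-\Omega(\gamma)$ without knowing the best $W$.

We prepare for the proof with three lemmas and a proposition. Let $\dist$ denote distance in $\A$, and define
$$\Lambda_i=\max_k\,2^{1-\dist(i,k)}D_k,\qquad T_e=\max\{\Lambda_i,\Lambda_j\}\quad\text{for }e=(i,j).$$
These numbers are powers of two, and
\begin{equation}\label{scales}
2D_i\le\Lambda_i<8\Delta,\qquad \Lambda_j\le2\Lambda_i\quad\text{for neighbors }i,j.
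\end{equation}

\begin{lemma}\label{settle}
At the start of every frame $r\ge m+12\Delta$, we have $L_i=\Lambda_i$ for all $i$.
\end{lemma}

\begin{pf}{Lemma \ref{settle}}
Each $L_i$ is nondecreasing, and $L_i\le\Lambda_i$ by induction and (\ref{scales}). Fix $i$, let $k$ attain the maximum which defines $\Lambda_i$, and let $k=k_0,k_1,\ldots,k_\ell=i$ be a shortest path. By (\ref{scales}),
$$2D_{k_s}\le\Lambda_{k_s}\le2^{\ell-s}\Lambda_i=2^{1-s}D_k .$$
So the edge $e_s=(k_s,k_{s+1})$ has $D_{e_s}\le2^{-s}D_k$, and $\sum_s\frac32D_{e_s}\le3D_k<12\Delta$. The first $m+12\Delta$ frames contain at least $12\Delta$ ordinary frames. By Lemma \ref{visit} they contain visits to $e_0,\ldots,e_{\ell-1}$, in this order and in distinct frames. Both ends of an edge send their epoch lengths at a visit. Hence $L_{k_{s+1}}\ge2^{-s}D_k$ after the visit to $e_s$, and finally $L_i\ge\Lambda_i$.
\end{pf}

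An agent of small degree may have long epochs if it is near an agent of large degree. The total effect along a shortest path is nevertheless only linear in $n$.

\begin{lemma}\label{geodesic}
Every shortest path $\Pi$ in $\A$ satisfies $\sum_{e\in\Pi}T_e\le S$, where $S=8\min\{6n,\Delta\delta\}$.
\end{lemma}

\begin{pf}{Lemma \ref{geodesic}}
The bound $8\Delta\delta$ follows from (\ref{scales}). Let $\dist(e,v)$ be the distance from a vertex $v$ to the nearer end of $e$. Put $f(h)=\min\{1,2^{1-h}\}$, so that $f$ is nonincreasing and $\sum_{h\ge0}f(h)=3$.

For each edge $e$ there is a vertex $k$ with $T_e=2^{1-\dist(e,k)}D_k\le8d_k2^{-\dist(e,k)}$. Each of the $d_k$ neighbors $v$ of $k$ has $\dist(e,v)\le\dist(e,k)+1$, and hence $2^{-\dist(e,k)}\le f(\dist(e,v))$. Therefore
$$T_e\le8\sum_{v=1}^nf(\dist(e,v)).$$
Let $\Pi$ start at $a$ and have edges $e_0,e_1,\ldots$. Fix $v$ and put $h=\dist(a,v)$. The ends of $e_s$ are at distances $s$ and $s+1$ from $a$, so
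$$\dist(e_s,v)\ge\min\{|h-s|,\,|h-s-1|\}.$$
As $s$ varies, the right side takes each nonnegative integer value at most twice. Thus $\sum_sf(\dist(e_s,v))\le6$, and summing over $v$ gives the bound $48n$.
\end{pf}

A \emph{dyadic interval} is a set of frames $\{a2^b,\ldots,(a+1)2^b-1\}$ with integers $a,b\ge0$. Call a frame \emph{good} if, in every dyadic interval containing it, at most a quarter of the frames are exceptional. The usual maximal-interval argument bounds the number of other frames.

\begin{lemma}\label{good}
All but at most $4m$ frames are good.
\end{lemma}

\begin{pf}{Lemma \ref{good}}
A dyadic interval in which more than a quarter of the frames are exceptional has length less than $4m$. So each such interval lies in a maximal one. The maximal ones are disjoint, and by Lemma \ref{exceptional} their total length is at most $4m$.
\end{pf}

Let $\Lambda=\max_i\Lambda_i$. A \emph{block} is a dyadic interval of length $\Lambda$ whose first frame is at least $m+12\Delta$. Within a block, the \emph{epochs} of agent $i$ are the dyadic intervals of length $\Lambda_i$. By Lemma \ref{settle}, $g_i$ is reset exactly at the start of each epoch. For an interval $I$ of frames put
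$$E_i(I)=\sum_{r\in I}\big(z_i(r+1)-z_i(r)\big)^2 .$$
The next result bounds the disagreement across an edge in every good frame, whether or not the edge is visited in that frame.

\begin{proposition}\label{edge}
Let $B$ be a block and $B^*$ its set of good frames. For every edge $e=(i,j)$,
$$\sum_{r\in B^*}\big(z_i(r)-z_j(r)\big)^2\le44\,T_e\big(E_i(B)+E_j(B)\big).$$
\end{proposition}

\begin{pf}{Proposition \ref{edge}}
Consider an epoch $J$ of an agent $k$, and let $G$ be the agent's threshold at the end of $J$. Within $J$ the threshold never decreases, and each gossip of $k$ has at least twice the gap of the preceding one. A gossip moves $k$ by half its gap, and the last gap, if there is one, is $G$. Hence
\begin{equation}\label{epoch}
\sum_{r\in J}|z_k(r+1)-z_k(r)|\le\frac G2+\frac G4+\cdots=G,\qquad G^2\le4E_k(J).
\end{equation}

Fix $r\in B^*$ and let $I\subset B$ be the dyadic interval of length $T_e$ which contains $r$. By (\ref{scales}), $I$ is one epoch of one end of $e$, and consists of one or two epochs of the other end. Let $G_1\ge G_2\ge G_3$ be the final thresholds of these epochs, with $G_3=0$ if there are only two.

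Since $r$ is good, $I$ contains at least $\frac34T_e\ge\frac32D_e$ ordinary frames. So $e$ is visited in some frame $r'\in I$. There are three possibilities. If the visit is a poll with equal values, then $z_i(r')=z_j(r')$. If the agents meet and gossip, then $z_i(r'+1)=z_j(r'+1)$. If they meet and decline, then $|z_i(r')-z_j(r')|<2G_1$. In every case $|z_i(r'')-z_j(r'')|\le2G_1$ for some $r''\in\{r',r'+1\}$.

All moves between $z(r)$ and $z(r'')$ take place in frames of $I$. By the first inequality in (\ref{epoch}),
$$|z_i(r)-z_j(r)|\le3G_1+G_2+G_3 .$$
The Cauchy--Schwarz inequality and the second inequality in (\ref{epoch}) now give
$$\big(z_i(r)-z_j(r)\big)^2\le11\,(G_1^2+G_2^2+G_3^2)\le44\big(E_i(I)+E_j(I)\big).$$
The dyadic intervals of length $T_e$ in $B$ partition $B$, and each contains at most $T_e$ good frames. Summing over $r\in B^*$ proves the proposition.
\end{pf}

\begin{pf}{Theorem \ref{main}}
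Write $V(r)=\|z(r)-\avg\mathbf 1\|^2$, which is nonincreasing by (\ref{energy}). Fix a block $B$ with first frame $b$, and put $E=\sum_iE_i(B)$. By (\ref{energy}), $E=V(b)-V(b+\Lambda)$. We first show that
\begin{equation}\label{sum}
\sum_{r\in B^*}V(r)\le KE,\qquad K=\tau/4 .
\end{equation}

Let $\Pi$ be a shortest path between two vertices $u$ and $v$. By the Cauchy--Schwarz inequality and Lemma \ref{geodesic},
$$\big(z_u(r)-z_v(r)\big)^2\le S\sum_{e=(i,j)\in\Pi}\frac{(z_i(r)-z_j(r))^2}{T_e}.$$
Each vertex lies on at most two edges of $\Pi$. Proposition \ref{edge} therefore gives
$$\sum_{r\in B^*}\big(z_u(r)-z_v(r)\big)^2\le88SE .$$
Since $V(r)=\frac1n\sum_{u<v}(z_u(r)-z_v(r))^2$, it follows that
$$\sum_{r\in B^*}V(r)\le44nSE=352\min\{6n^2,n\Delta\delta\}\,E .$$
Next let $W$ attain the maximum which defines $\gamma$. Then
$$\gamma V(r)\le z(r)^{\top}(I_n-W)z(r)=\sum_{e=(i,j)}w_{ij}\big(z_i(r)-z_j(r)\big)^2,$$
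where $I_n$ is the identity matrix and each edge is counted once. We have $T_e<8\Delta$ and $\sum_{j\ne i}w_{ij}\le1$, so Proposition \ref{edge} gives $\gamma\sum_{r\in B^*}V(r)\le352\Delta E$. This establishes (\ref{sum}).

By monotonicity and (\ref{sum}), $|B^*|\,V(b+\Lambda)\le K\big(V(b)-V(b+\Lambda)\big)$. Moreover $|B^*|<8\Delta\le K$, and $1+\xi\ge2^\xi$ for $0\le\xi\le1$. Hence
\begin{equation}\label{contract}
V(b+\Lambda)\le2^{-|B^*|/K}\,V(b).
\end{equation}

Finally put $r_1=\lfloor t/2\rfloor$ and $r_2=\lfloor(t+s)/2\rfloor$. The interval $\{r_1,\ldots,r_2-1\}$ has at least $(s-1)/2$ frames. All but at most $m+12\Delta+2\Lambda$ of them lie in blocks contained in this interval. By Lemma \ref{good}, and since $\Lambda<8\Delta$ and $\Delta\le m$, the number of good frames in these blocks is at least
$$\frac{s-1}2-5m-28\Delta\ge\frac{s-67m}2 .$$
Applying (\ref{contract}) to each block gives $V(r_2)\le2^{-(s-67m)/(2K)}V(r_1)$. Since $x(t)=z(r_1)$ and $x(t+s)=z(r_2)$, taking square roots completes the proof.
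\end{pf}

\subsubsection{Optimality}

Quadratic lower bounds are familiar in related models \cite{line,dfgn}. We include a short proof which covers all gossiping protocols, even centralized or randomized ones.

\begin{proposition}\label{lower}
Let $\A$ be the path $1,2,\ldots,n$ with $n\ge3$, and let $y_i=\cos((i-\frac12)\pi/n)$. Then $\avg=0$, and every sequence of multi-gossips satisfies $\|x(t)\|\ge\cos^t(\pi/n)\,\|x(0)\|$.
\end{proposition}

\begin{pf}{Proposition \ref{lower}}
Let $\omega_i=y_1+\cdots+y_i=\sin(i\pi/n)/(2\sin(\pi/(2n)))$. Then $\omega_i\ge0$, $\omega_0=\omega_n=0$, and $\omega_{i-1}+\omega_{i+1}=2\omega_i\cos(\pi/n)$. Summation by parts gives
$$y^{\top}x=\sum_{i=1}^{n-1}\omega_i(x_i-x_{i+1}).$$
A gossip $(i,i+1)$ sets the difference $x_i-x_{i+1}$ to zero and adds half of it to each adjacent difference. So all differences remain nonnegative, and $y^{\top}x$ decreases by $(1-\cos(\pi/n))\,\omega_i(x_i-x_{i+1})$. Summing over the pairs in a multi-gossip gives $y^{\top}x(t+1)\ge\cos(\pi/n)\,y^{\top}x(t)$. Since $x(0)=y$, the Cauchy--Schwarz inequality finishes the proof.
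\end{pf}

Thus the best possible worst-case time constant for gossiping on connected $n$-vertex graphs is $\Theta(n^2)$, and Protocol V attains this order.

\subsection{Shorter Messages}\label{short}

Requests contain up to $4\Delta$ bits of calendar data. They occur in at most $m$ frames, but even these long messages can be avoided.

\begin{proposition}\label{bits}
Protocols IV and V have deterministic variants in which every message contains at most two real numbers and $O(\log(2\Delta))$ bits. The variants use at most $2n$ transmissions per iteration and satisfy Theorems \ref{period} and \ref{main}, respectively, with larger absolute constants.
\end{proposition}

The proof uses a form of Ajtai's depth-three construction for approximate majority \cite{ajtai}, read as a communication protocol in the manner of Karchmer and Wigderson \cite{kw}.

\begin{lemma}\label{lists}
Let $N\ge4$ be a power of two. There are $N$ lists, each of $N^4$ tuples of $3\log_2N$ elements of $\{0,\ldots,N-1\}$, with the following property. For every subset $X$ of size at most $N/4$, some list has no tuple lying entirely in $X$, and every list has a tuple lying entirely outside $X$.
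\end{lemma}

\begin{pf}{Lemma \ref{lists}}
Choose all entries independently and uniformly, and fix $X$. A tuple lies in $X$ with probability at most $N^{-6}$. So the probability that every list has such a tuple is at most $N^{-2N}$. A tuple avoids $X$ with probability at least $(27/64)^{\log_2N}\ge N^{-2}$. So the probability that some list has no such tuple is at most $N\exp(-N^2)$. There are at most $2^N$ sets $X$, and $2^N(N^{-2N}+N\exp(-N^2))<1$.
\end{pf}

\begin{pf}{Proposition \ref{bits}}
Double every $D_i$, and let requests and acceptances carry only the sender's calendar length. Add a third iteration to each frame, in which each newly accepted pair chooses $\sigma$ and makes its calendar entries.

With $N=D_e$, each of the two calendars rules out at most $N/4$ elements of $\{0,\ldots,N-1\}$. Both agents use the lexicographically first family of lists satisfying Lemma \ref{lists}. The requester names a list in which no tuple is entirely ruled out by its calendar. The acceptor names a tuple in that list which is entirely blank in its own calendar. The requester then names an entry $\sigma$ of that tuple which is blank in both. These three messages have $O(\log N)$ bits each, and there are at most $n/2$ pairs.

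The earlier proofs did not depend on which common blank cell is chosen. They apply with $D_i<8d_i$ in place of $D_i<4d_i$, and with three iterations per frame in place of two.
\end{pf}

The lists can be found by exhaustive search, so Proposition \ref{bits} bounds communication but not local computation.

\section{Concluding Remarks}

On a fixed connected graph with synchronous agents, deterministic request-based gossiping achieves the optimal worst-case time constant $\Theta(n^2)$ without identifiers or knowledge of the graph, using at most $2n$ transmissions per iteration. The constants have not been optimized, and the explicit rate $2^{-1/(8448n^2)}$ overtakes (\ref{old}) only when $m$ exceeds about $5\times10^4$. The period bound is proved for Protocol IV and the quadratic bound for Protocol V. Since Protocol V may decline gossips, we make no claim about its period. It remains to be seen whether a similarly simple protocol can remove the factor $\Delta$ from the bound $\Delta/\gamma$, and whether the results extend to asynchronous agents.

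\end{document}
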